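# Complexity-Based Predictors and Square Error: The Optimal Constant and a Separation

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Solomonoff bounded the total squared error of his universal predictor by a constant. For Cover's predictor he obtained only a divergent bound, and he judged it inferior. We show that on individual sequences the comparison can go the other way. For every universal machine and every string, Cover's total squared error is at most $g+O(\sqrt{g+2}\,\log(g+2))$, where $g$ is the total squared error of any fixed computable predictor, or the square-loss predictive complexity of the string. On computable sequences of complexity at most $k$, its worst-case error is $k/4+O(\sqrt k\log k)$. No predictor has a smaller coefficient, and for some universal machine the remainder is at least of order $\sqrt k$. In contrast, there is a universal machine for which Solomonoff's normalized predictor has worst-case error at least $(1/4+10^{-4})k$ for all large $k$.**

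## I. Introduction

Solomonoff [1] compared two ways of predicting a binary sequence. His own uses the probability $M(x)$ that a universal monotone machine with random input prints a sequence beginning with $x$. Cover's [2] uses
$$B^*(x)=\sum_z 2^{-K(xz)},$$
where $K$ is prefix complexity [3]. For a computable source of complexity $k$, Solomonoff bounded the expected total squared error of the first method by $k\ln\sqrt2+O(1)$. He proved that the logarithmic regret of $B^*$ diverges, so his argument gives Cover's method only a divergent bound. He concluded that his method was better both for gambling and in squared error.

The conclusion about squared error rests on a comparison of upper bounds. We determine how far these bounds can be improved on computable sequences. The best coefficient available to any predictor is $1/4$, against $\ln\sqrt2\approx0.347$. Cover's predictor attains it for every universal machine, and Solomonoff's misses it for some. The comparison of gambling yields is unaffected.

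Hutter [6] extended the bounds of [1] to general losses, in expectation and under the same domination hypothesis. For individual strings the standard benchmark is Vovk's predictive complexity (see [7]). Kalnishkan [8] found the tight linear inequalities between square-loss and logarithmic complexity, and the constant $1/4$ comes from that work. Those inequalities concern an ideal loss function, and do not bound the loss of the forecasts made by $M$ or $B^*$. The closest recent result is that of Bauwens and Kuznetsov [9], who show that $2^{-K(x)}/M(x)$ has summable $\gamma$th powers along every sequence, for each $\gamma>1$. We know of no published proof that Cover's total squared error is even finite on computable sequences.

Section II gives definitions and two elementary estimates. Section III proves the bound for Cover's predictor on all strings. Section IV removes the normalization and obtains the constant $1/4$.

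Section V shows that the remainder is optimal up to its logarithmic factor. Section VI shows that Solomonoff's predictor need not attain the constant. The examples in these two sections use specially constructed universal machines. We do not know whether they exist for every machine.

Standard facts about complexity and randomness are taken from [5].

## II. Semimeasures and Square Error

We write $\Lambda$ for the empty string, $x\sqsubseteq y$ if $x$ is a prefix of $y$, and $x\sqsubset y$ if it is a proper prefix. The first $n$ bits of $\omega$ are $\omega(n)$, and $\lg$ is the logarithm to base 2.

A *predictor* is any function $f$ from strings to $[0,1]$, giving the probability that the next bit is 1. Its total squared error, or *loss*, on a finite or infinite sequence $x$ is
$$L_f(x)=\sum_{wa\sqsubseteq x}(a-f(w))^2,$$
where $a$ denotes a bit.

A *semimeasure* is a nonnegative function with $\nu(x)\ge s_\nu(x)$, where $s_\nu(x)=\nu(x0)+\nu(x1)$. Its normalized predictor is $p_\nu(x)=\nu(x1)/s_\nu(x)$, and we denote the loss of this predictor by $L_\nu$. Thus $L_M$ and $L_{B^*}$ are the losses of the predictors called $P'_M$ and $b^{*\prime}$ in [1].

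Define
$$G(u,v)=\frac{uv}{u+v}=\min_q\,[uq^2+v(1-q)^2],\qquad G(0,0)=0, \tag{1}$$
and $G_\nu(x)=G(\nu(x0),\nu(x1))$. The function $G$ is concave. Its partial derivatives are the losses of the forecast $v/(u+v)$ on the outcomes 0 and 1.

*Lemma 1:* Let $\alpha,\beta$ be semimeasures and $J_z=G_{\alpha+\beta}(z)-G_\alpha(z)-G_\beta(z)$. Then, with all quantities evaluated at $z$,
$$J_z=\frac{s_\alpha s_\beta}{s_\alpha+s_\beta}(p_\alpha-p_\beta)^2,$$
read as zero if $s_\alpha s_\beta=0$. For every string $v$ and every $A\ge1$,
$$2\sum_{z\sqsupseteq v}J_z\le\beta(v)\ln A+\frac{\alpha(v)+\beta(v)}A. \tag{2}$$

*Proof:* With $p=p_{\alpha+\beta}$, expansion gives $J_z=s_\alpha(p_\alpha-p)^2+s_\beta(p_\beta-p)^2$, and hence the first formula. Let
$$\Psi(a,b)=a\ln\frac{a+b}a+b\ln\frac{a+b}b .$$
This function is nonnegative and increasing in both arguments. Pinsker's inequality, applied to both squares, gives
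$$2J_z\le\Psi(s_\alpha,s_\beta)-\sum_a\Psi(\alpha(za),\beta(za)).$$
The first term is at most $\Psi(\alpha(z),\beta(z))$, so the sum over $z$ telescopes to at most $\Psi(\alpha(v),\beta(v))$. Finally,
$$\Psi(a,b)\le b+b\ln\frac{a+b}{b}\le b\ln A+\frac{a+b}A.$$
Q.E.D.

*Lemma 2:* The partial derivatives of $L_\nu(y)$ with respect to the values of $\nu$ on prefixes of $y$ are nonpositive. Their absolute values sum to at most $2/\nu(y)$. If $y=w1$, this sum is also at most $4/\nu(w0)$, and every other partial derivative lies in $[0,2/\nu(w0)]$.

*Proof:* The term for $za\sqsubseteq y$ is $v^2/(u+v)^2$, where $u=\nu(za)$ and $u+v=s_\nu(z)$. It decreases in $u$ and increases in $v$, each at rate at most $2/s_\nu(z)$. The rate of decrease also satisfies
$$\frac{2v^2}{(u+v)^3}\le\frac2u-\frac2{u+v}\le\frac2{\nu(za)}-\frac2{\nu(z)},$$
which telescopes. For $y=w1$, telescope as far as $w$, and use $s_\nu(z)\ge\nu(w0)$ for $z\sqsubseteq w$. Q.E.D.

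## III. The Error of Cover's Predictor on Arbitrary Strings

A *loss bound* is an upper semicomputable real function $g$ on strings such that $L_f\le g$ for some predictor $f$. The predictor need not be computable. The loss of a computable predictor is a loss bound. So is square-loss predictive complexity, which is an upper semicomputable superloss process by definition [7].

*Theorem 1:* For every universal prefix machine and every loss bound $g$, there is a constant $C$ such that for all strings $x$,
$$L_{B^*}(x)\le g(x)+C\sqrt{g(x)+2}\,\ln(g(x)+2). \tag{3}$$

The length of $x$ does not enter the bound. To prove it, we build up a distribution on strings gradually, and show that little of the mass arrives at strings that are being predicted badly at that moment. Universality then excludes badly predicted strings in the limit.

A *loading* is a string-valued function $y(t)$, $0\le t\le\tau$, with finitely many steps. Let $m_t(x)$ be the measure of $\{u\le t:y(u)=x\}$, and put $B_t(x)=\sum_zm_t(xz)$. Every increment $B_{t'}-B_t$, $t'>t$, is a semimeasure.

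In Lemmas 3 and 4, sums run over the finitely many strings that have a child receiving mass, and over their children. Write
$$G_x=G_{B_t}(x),\qquad \ell_{xa}=(a-p_{B_t}(x))^2 .$$
Before mass first reaches a child of $x$, give $\ell_{xa}$ the value it takes immediately afterward. Then $\ell_{xa}$ is continuous and piecewise rational in $t$, and
$$G_x=\sum_a\ell_{xa}B(xa),\qquad dG_x=\sum_a\ell_{xa}\,dB(xa). \tag{4}$$
The second identity is a continuous form of the familiar analysis of "follow the leader" [10]. We also have
$$\sum_aB(xa)\,|d\ell_{xa}|\le4\,dG_x. \tag{5}$$
Indeed, with $s=s_{B_t}(x)$ and $p=p_{B_t}(x)$, the left side is $4p(1-p)s|dp|$, while $s|dp|\le p\,dB(x0)+(1-p)\,dB(x1)$.

Fix a predictor $f$ and put $c_{xa}=(a-f(x))^2$.

*Lemma 3:* Let $\phi(t)\ge0$ be continuous and piecewise rational, let $r_z\in[0,1]$ be independent of $t$, and let $A\ge1$. For every string $v$,
$$\sum_{z\sqsupseteq v}r_z\int\phi\sum_a(\ell_{za}-c_{za})\,dB(za)\le\frac{1+\ln A}2\int\phi\,dB(v)+\frac1{2A}\int B(v)\,|d\phi|.$$
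If $\phi\equiv1$, the left side is at most zero.

*Proof:* First replace $\phi$ by the indicator of an interval $[t,t']$, and put $\alpha=B_t$ and $\beta=B_{t'}-B_t$. By (1) and (4), the integral at $z$ is at most $J_z$. For $t=0$ we have $J_z=0$, which proves the last assertion. In general $J_z\ge0$, so (2) bounds the left side by
$$\tfrac12(1+\ln A)\beta(v)+B_t(v)/(2A).$$

Apply this to the component intervals of $\{\phi>h\}$ and integrate over $h>0$. Each left endpoint is either $0$, where $B=0$, or a point where $\phi=h$. Changing variables on the monotone pieces of $\phi$ bounds the integral of the endpoint values $B_t(v)$ by $\int B(v)|d\phi|$. Q.E.D.

*Lemma 4:* Let $0<\epsilon\le1/2$, $\mu=\epsilon/(2+\ln(4/\epsilon))$, and $R\ge2$. In any loading, the times at which some $x\sqsubseteq y(t)$ satisfies
$$L_{B_t}(x)>(1+4\epsilon)L_f(x)+(3/\mu)\ln R \tag{6}$$
form a set of measure at most $4\tau/(\epsilon R)$.

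*Proof:* Note that $\mu\le\epsilon/4$. Put $\lambda=(1-\epsilon)\mu$, and define positive functions of $t$ by
$$\theta_\Lambda=1,\qquad\theta_{xa}=\theta_x(1+\lambda\ell_{xa}-\mu c_{xa}).$$
Let
$$\Gamma=\sum_{x,a}\int\theta_x\ell_{xa}\,dB(xa),\qquad\Gamma_f=\sum_{x,a}\int\theta_xc_{xa}\,dB(xa).$$
We will bound $\Gamma$ by comparing it with $\Gamma_f$ in two ways.

The increments of $\theta$ along $y(t)$ sum to $\theta_{y(t)}-1\ge-1$. Integration over $t$ gives
$$\Gamma_f\le(1-\epsilon)\Gamma+\tau/\mu. \tag{7}$$

For the other comparison, put $\phi_\Lambda=1$ and $\phi_{xa}=\lambda\theta_x\ell_{xa}$. Unwinding the recursion gives
$$\theta_z=\sum_{v\sqsubseteq z}\phi_v\prod_{v\sqsubset w\sqsubseteq z}(1-\mu c_w).$$
The products lie in $[0,1]$ and do not depend on $t$. We can therefore apply Lemma 3 to each $v$, using its last assertion for $v=\Lambda$. This yields
$$\Gamma-\Gamma_f\le\frac{1+\ln A}2\lambda\Gamma+\frac V{2A},\qquad V=\sum_{v\ne\Lambda}\int B(v)\,|d\phi_v|. \tag{8}$$

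To estimate $V$, observe that at each fixed time (1) and (4) give
$$\sum_a\theta_{xa}B(xa)\le\theta_xB(x)-\epsilon\mu\,\theta_xG_x.$$
Hence, by telescoping,
$$\sum_{x\sqsupseteq w}\theta_xG_x\le\frac{\theta_wB(w)}{\epsilon\mu}. \tag{9}$$
Let $w^-$ be $w$ with its last bit removed. The product rule gives
$$d\theta_x=\lambda\theta_x\sum_{\Lambda\ne w\sqsubseteq x}\frac{\theta_{w^-}}{\theta_w}\,d\ell_w.$$
Using (4), (9), and (5) in turn, we obtain
$$\begin{aligned}
\sum_{v\ne\Lambda}B(v)|d\phi_v|
&\le\lambda\sum_{w\ne\Lambda}\theta_{w^-}|d\ell_w|\Big(B(w)+\frac\lambda{\theta_w}\sum_{x\sqsupseteq w}\theta_xG_x\Big)\\
&\le\frac\lambda\epsilon\sum_{w\ne\Lambda}\theta_{w^-}B(w)|d\ell_w|
\le\frac{4\lambda}\epsilon\sum_x\theta_x\,dG_x.
\end{aligned}$$
Thus $V\le4\lambda\Gamma/\epsilon$. With $A=4/\epsilon$, (8) gives $\Gamma-\Gamma_f\le\epsilon\Gamma/2$. Together with (7), this proves
$$\Gamma\le\frac{2\tau}{\epsilon\mu}. \tag{10}$$

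Since $\ln(1+u)\ge u-u^2$ for $|u|\le1/2$,
$$\ln\theta_x\ge\lambda(1-\lambda)L_{B_t}(x)-\mu(1+\mu)L_f(x).$$
Our parameters satisfy $\lambda(1-\lambda)\ge\mu/3$ and $\mu(1+\mu)\le(1+4\epsilon)\lambda(1-\lambda)$. So (6) implies $\theta_x>R$, and therefore
$$\lambda\sum_{za\sqsubseteq y(t)}\theta_z\ell_{za}\ge\theta_x-1\ge R/2.$$
By (10), the integral of the left side is at most $2\tau/\epsilon$. Markov's inequality completes the proof. Q.E.D.

The next lemma passes from loadings to $m^*=2^{-K}$. For a mass distribution $m$, put $B(x)=\sum_zm(xz)$, and let $\Phi(m,x)$ be either of
$$L_B(x),\qquad H(m,x)=\sum_{w\sqsubset x}\big(m(w)/B(w)\big)^2.$$
Where $B(x)>0$, both are continuous in $m$ for the $\ell^1$ norm. Adding mass at an extension of $x$ cannot increase either, and the effect is the same for all extensions.

*Lemma 5:* Let $g_d(x)$, $d\ge1$, be uniformly upper semicomputable. Suppose that for every $d$ and every loading, the times at which some $x\sqsubseteq y(t)$ has $\Phi(m_t,x)>g_d(x)$ have measure at most $4^{-d}\tau$. Then for some $d$ we have $\Phi(m^*,x)\le g_d(x)$ for all $x$.

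The proof adds mass wherever a violation appears, as Bauwens and Kuznetsov [9] do. It then waits for the universal machine to respond, as Kučera and Slaman [11] do.

*Proof:* Let $m_s^*\uparrow m^*$ be computable rational approximations with finite support, and let $g_{d,s}\downarrow g_d$ be computable rational approximations. List the pairs $(x,\delta)$, with $\delta\in(0,1]$ rational, so that each occurs infinitely often. For each $d$ we construct a loading whose current distribution is $m$. Stage $s$ has two steps.

1. Load enough mass to replace $m$ by $\max(m,m_s^*)$.
2. Take the $s$th pair $(x,\delta)$. Check whether $B(x)>0$ and $\Phi(m,x)$ would exceed $g_{d,s}(x)$ even after adding $\delta$ at $x$. If so, choose $y\sqsupseteq x$ with $m(y)=0$ and *request* $(y,\delta)$. Wait until $2^{-K(y)}\ge\delta$ is confirmed, and then load $\delta$ at $y$.

We always have $m\le m^*$. Even with a pending request appended, the loading has $\tau\le2$. Throughout the loading of any requested mass, $\Phi(m_t,x)>g_d(x)$. So the requests of construction $d$ total at most $2\cdot4^{-d}$.

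Let $\rho(y)$ be the sum of $2^d\delta$ over all requests $(y,\delta)$ of all the constructions. It is lower semicomputable and summable. By the coding theorem, $m^*\ge2^{-d}\rho$ for some $d$. For this $d$ every wait ends, so $m\to m^*$ in $\ell^1$.

Suppose that $\Phi(m^*,x)>g_d(x)$. For a sufficiently small $\delta$, every late occurrence of $(x,\delta)$ then causes a request. This contradicts the bound on the total of the requests. Q.E.D.

*Proof of Theorem 1:* Choose $f$ with $L_f\le g$. For $j\ge1$, apply Lemma 4 with $\epsilon_j=j2^{-j}$, the corresponding $\mu_j$, and $R=4^{d+j+1}$. The exceptional sets have total measure at most $4^{-d}\tau$. Thus Lemma 5 applies to $\Phi=L_B$ and
$$g_d(x)=\inf_j\big[(1+4\epsilon_j)g(x)+(3/\mu_j)(d+j+1)\ln4\big].$$
Fix the $d$ that it provides, and choose $j$ with $4^{j-1}\le g(x)+2<4^j$. Since $1/\mu_j=O(2^j)$, the bracket is $g(x)+O(j2^j)$, which gives (3). Q.E.D.

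## IV. Normalization and the Constant 1/4

Cover's original forecasts $b^*(a|w)=B^*(wa)/B^*(w)$ sum to less than 1. Their loss is
$$L_{b^*}(x)=\sum_{wa\sqsubseteq x}(1-b^*(a|w))^2\ge L_{B^*}(x).$$

*Theorem 2:* For every universal prefix machine there is a constant $C$ such that, for all infinite sequences $\omega$,
$$\sum_n\Big(\frac{2^{-K(\omega(n))}}{B^*(\omega(n))}\Big)^2\le C.$$
Consequently Theorem 1 also holds for $L_{b^*}$.

Since $B^*=O(M)$, this strengthens the case $\gamma=2$ of the result of [9] quoted in the Introduction.

*Proof:* In a loading, put $s_t(w)=B_t(w)-m_t(w)$. Since $m_t(w)\le m_\tau(w)$ and $\int_0^\infty a^2(a+s)^{-2}ds=a$,
$$\int H(m_t,y(t))\,dt=\sum_w\int\Big(\frac{m_t(w)}{m_t(w)+s_t(w)}\Big)^2ds_t(w)\le\sum_wm_\tau(w)=\tau.$$
By Markov's inequality, Lemma 5 applies to $H$ with $g_d=4^d$. This proves the first assertion.

Normalization changes a forecast at $w$ by at most $m^*(w)/B^*(w)$. The triangle inequality in $\ell^2$ therefore gives $\sqrt{L_{b^*}}\le\sqrt{L_{B^*}}+\sqrt C$. Q.E.D.

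For a computable infinite sequence $\omega$, let $K(\omega)$ be the least prefix complexity of a program computing it. The worst-case loss of $f$ at complexity $k$ is
$$S_f(k)=\max\{L_f(\omega):K(\omega)\le k\}.$$

*Theorem 3:* Every predictor, computable or not, satisfies $S_f(k)\ge k/4-O(\lg k)$. For every universal prefix machine,
$$S_{B^*}(k)\le S_{b^*}(k)\le k/4+O(\sqrt k\lg k).$$

*Proof:* Any forecast loses at least $1/4$ on one of the two bits. Choosing such a bit $n$ times and appending zeros gives a sequence of complexity at most $n+O(\lg n)$ and loss at least $n/4$. This is the lower bound.

For the upper bound we show that $g=\frac14\lg(1/M)$ is a loss bound, by an argument of the kind used in [8]. At a string $w$ put
$$u=\sqrt{-\lg p_M(w)},\qquad v=\sqrt{-\lg(1-p_M(w))},\qquad f(w)=r=\frac v{u+v}.$$
Cross entropy is at least entropy, and the binary entropy of $r$ is at least $4r(1-r)$. Hence
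$$uv=ru^2+(1-r)v^2\ge4r(1-r)=\frac{4uv}{(u+v)^2}.$$
So $u+v\ge2$, which gives $(1-r)^2\le u^2/4$ and $r^2\le v^2/4$. The product of the normalized conditional probabilities along $x$ is at least $M(x)$. Thus $L_f\le g$, and $g$ is upper semicomputable.

Finally, $M(\omega(n))\ge2^{-K(\omega)-O(1)}$ for all $n$, so Theorems 1 and 2 apply. Q.E.D.

Finiteness extends to some stochastic sources. Suppose a source has a computable conditional probability function $p$, and that $\mathbf E\sum_n p(1-p)<\infty$, with $p$ evaluated at $\omega(n)$. This expectation equals $\mathbf EL_p$. Theorem 1 gives $L_{B^*}\le2L_p+O(1)$, so $\mathbf E\sum_n(p_{B^*}-p)^2\le\mathbf EL_{B^*}$ is finite. We make no such claim for sources of infinite total variance.

## V. A Lower Bound for the Remainder

The constant forecast $1/2$ has loss $|x|/4$. By Theorem 1, Cover's loss on every string of length $n$ is at most $n/4+O(\sqrt n\lg n)$. The square root cannot be lowered in a theorem that covers all machines.

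*Theorem 4:* There are a universal prefix machine and a constant $c>0$ such that, for all large $n$, some string $x$ of length $n$ has
$$L_{B^*}(x)\ge n/4+c\sqrt n.$$
For this machine, $S_{B^*}(k)\ge k/4+(c/2)\sqrt k$ for all large $k$.

The difficulty is that the machine must simulate all others. The simulations can perturb each of the $n$ forecasts by a small constant, while the effect we seek is only of order $\sqrt n$. The next lemma, proved in Appendix A, allows for this.

Fix $n$ and $T$. Call a finitely supported mass distribution *good* if every $x$ with $|x|\le n$ has $B(x)>0$ and
$$F(x):=L_B(x)-|x|/4\le T.$$

*Lemma 6:* There are rational constants $\eta,\kappa>0$ with the following property for $n\ge16$. Start with a distribution of *foreign* mass. In round $i=1,\dots,2^n$, first place *own* mass $2^{-n}$ on an extension of the lexicographically $i$th string of length $n$, and then add a finite batch of foreign mass. Suppose that all the foreign mass totals at most $\eta^2$, and that the distribution is good initially and after every round. Then $T+2\ge\kappa\sqrt n$.

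*Proof of Theorem 4:* Let $U_0$ be a universal prefix machine, with complexity $K_0$ and Cover semimeasure $B_0^*$. Choose a computable prefix-free code $z_{n,j}$ of length $O(\lg n+\lg j)$. The values $B_0^*(z_{n,j})$ are lower semicomputable and summable. By the coding theorem, there is a constant $C_0$ with
$$B_0^*(z_{n,j})\le C_02^{-j}\qquad\text{when }j=K_0(n).$$
Choose $d\ge1$ with $4C_02^{-d}\le\eta^2$. Our machine $U$ satisfies $U(1^dp)=U_0(p)$, so it is universal.

Whenever $K_0(n)\le j$ is discovered, start the process of Lemma 6 on the extensions of $z_{n,j}$, with $T=\lfloor\kappa\sqrt n\rfloor-3$. Its masses are the current approximations to $2^{-K_U}$, multiplied by $2^{j+2}$. To place own mass, assign a program of length $n+j+2$ to a suitable string whose current mass is zero. Increases caused by $U_0$ are foreign. Wait for a good distribution before the first round and at the end of each round.

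The new programs have total weight at most
$$\sum_n\sum_{j\ge K_0(n)}2^{-j-2}\le\tfrac12.$$
By the Kraft–Chaitin theorem they can be assigned as they are needed, all beginning with 0.

For large $n$ and $j=K_0(n)$, the foreign mass is at most $\eta^2$, so by Lemma 6 one of the waits never ends. Every string eventually has positive mass, and only finitely many inequalities are tested. Hence in the limit some $x$ with $|x|\le n$ has $F(x)\ge T$.

Extend $x$ to length $n$ by bits of loss at least $1/4$. Prefix it with $z_{n,j}$ and truncate to length $n$. The truncation removes $O(\lg n)$ loss, which proves the first assertion. Appending zeros proves the second. Q.E.D.

## VI. Comparison with Solomonoff's Predictor

*Theorem 5:* There are a universal monotone machine and an infinite sequence $\omega$ such that
$$\liminf_{n\to\infty}\frac{L_M(\omega(n))}n>\frac14+10^{-4}.$$
For this machine, $S_M(k)\ge(1/4+10^{-4})k$ for all large $k$.

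On $\omega$, Solomonoff's loss therefore exceeds Cover's by a linear amount, whichever universal prefix machine defines $B^*$. We have not optimized the constant $10^{-4}$.

Lemma 3 used the fact that the increments of a loading are semimeasures. A monotone machine can print part of its output and resume much later, so the increments of $M$ need not be semimeasures. The following lemma exploits this freedom. It is proved in Appendix B.

*Lemma 7:* For some $N$ there are an ordering $y_1,\dots,y_{2^N}$ of the strings of length $N$, and rational semimeasures $\nu_1\le\dots\le\nu_{2^N}$ on the strings of length at most $N$, such that $\nu_i(x)\le2^{-|x|}$, $\nu_i(y_i)=2^{-N}$, and
$$2^{-N}\sum_iL_{\nu_i}(y_i)\ge\Big(\frac14+\frac1{8000}\Big)N.$$

*Proof of Theorem 5:* We repeat this finite pattern along a lower semicomputable Martin-Löf random real $\Omega$. The use of such a real to construct a badly behaved universal semimeasure is due to Hutter and Muchnik [12].

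Let $i_1,i_2,\dots$ be the digits of $\Omega$ in base $2^N$, numbered from 1 to $2^N$. Put $\nu(\Lambda)=1$. For $x=y_{j_1}\cdots y_{j_h}z$ with $h\ge0$ and $1\le|z|\le N$, define
$$\nu(x)=\begin{cases}
2^{-|x|},&(j_1,\dots,j_h)<(i_1,\dots,i_h),\\
2^{-hN}\nu_{i_{h+1}}(z),&(j_1,\dots,j_h)=(i_1,\dots,i_h),\\
0,&(j_1,\dots,j_h)>(i_1,\dots,i_h),
\end{cases}$$
where the order is lexicographic. This is a semimeasure, because $\nu_i(y_j)=2^{-N}$ for $j\le i$. Each value depends on finitely many digits and is nondecreasing in $\Omega$. Hence $\nu$ is lower semicomputable.

Let $\omega=y_{i_1}y_{i_2}\cdots$. The digits of $\Omega$ are equally frequent, so $L_\nu(\omega(n))/n$ tends to a limit of at least $1/4+1/8000$. Also $\nu(\omega(n))\ge2^{-n-N}$.

The sequence $\omega$ arises from $\Omega$ by a fixed permutation of blocks, so it is Martin-Löf random. If $M_0$ is the semimeasure of a universal monotone machine, it follows that $M_0(\omega(n))\le C2^{-n}$ for some $C$.

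Every lower semicomputable semimeasure with value 1 at $\Lambda$ is the output distribution of a monotone machine [4], [5]. Consider the machine that reads $d$ bits, runs the machine for $M_0$ if they are all 1, and otherwise runs the machine for $\nu$. It is universal, and its semimeasure is
$$M=(1-2^{-d})\nu+2^{-d}M_0.$$
Along $\omega$ we have $|p_M-p_\nu|\le C2^{N+2-d}$. Taking $d$ large proves the first assertion. The sequences $\omega(n)0^\infty$ have complexity at most $n+O(\lg n)$, which proves the second. Q.E.D.

## Appendix A

We prove Lemma 6 by constructing a nonnegative supermartingale that starts at $O(T)$ and must fluctuate at a fixed fraction of the nodes. Note that $T\ge F(\Lambda)=0$. All $O$ constants are absolute, and $\eta\le2^{-11}$ is a sufficiently small constant.

Let $\mathcal T$ consist of the strings $x$ with $|x|<n$ such that, for each $w\sqsubseteq x$, the extensions of $w$ receive at most $\eta2^{-|w|}$ foreign mass in all. At each length below $n$, at most a fraction $\eta$ of the strings lie outside $\mathcal T$. Let $W_x$ be the interval of rounds whose own mass goes to extensions of $x$. Define
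$$d_z=s_B(z)(p_B(z)-\tfrac12)^2=\tfrac14s_B(z)-G_B(z),\qquad D_x=\sum_{z\in\mathcal T,\ z\sqsupseteq x}d_z.$$

At the beginning and at the end of $W_x$,
$$0\le D_x\le2\eta2^{-|x|}. \tag{11}$$
To see this, let $\alpha$ be the foreign part of $B$ and let $\beta(z)=\eta2^{-|z|}$. At these two times, own mass is divided equally between the children of each $z$ in the sum. Since $s_\alpha\le s_\beta$ on $\mathcal T$, we get $d_z\le s_\alpha(p_\alpha-\frac12)^2\le2J_z$. Now use (2) with $A=1$.

*The supermartingale.* Load the own mass continuously. Mass placed on an extension of $x$ is assigned a *charge on $x$*. For own mass this is $F(x)$ at the instant of arrival. For foreign mass it is $F(x)$ just before its batch. Loading own mass increases at most one term of $L_B(x)$, and every round begins with a good distribution. So all charges are at most $T+1$.

For an interval $W$ of rounds, put
$$Q_x(W)=\Delta D_x+\int(T+1-\text{charge on }x).$$
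Here $\Delta$ denotes change over $W$, and the integral is over the mass placed on extensions of $x$ during $W$.

Let $x\in\mathcal T$. For the mass passing through a child $xa$, the difference between its charges on $xa$ and on $x$ is a value of $\ell_{xa}-1/4$. These differences have total integral at least $\Delta(G_B(x)-s_B(x)/4)=-\Delta d_x$. This follows from (4) for own mass, and from the concavity of $G$ for foreign batches. Therefore
$$Q_x(W)\ge Q_{x0}(W)+Q_{x1}(W).$$
Outside $\mathcal T$ we have $D_x=0$ and $Q_x(W)\ge0$. By induction, $Q_x(W)\ge0$ for all $|x|\le n$.

Since $Q_x$ is additive in $W$, the nonnegative numbers $Y_x=2^{|x|}Q_x(W_x)$ satisfy
$$Y_x\ge\tfrac12(Y_{x0}+Y_{x1})\qquad(x\in\mathcal T). \tag{12}$$
By (11), $Y_\Lambda\le2T+3$.

Let $q_x$ be $2^{|x|}$ times the foreign mass placed on extensions of $x$ during $W_x$. It also satisfies (12). It is at most $\eta$ on $\mathcal T$, and at most $2\eta$ on the children of strings in $\mathcal T$.

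*Regular strings.* Put $Z=2^{10}(2T+3)$. Call $x\in\mathcal T$ *regular* if

- $x$ has the form $w10^7$;
- $Y_x\le Z$;
- at most $\eta2^{-|x|}$ foreign mass is added, anywhere, during $W_x$.

At each length from 8 to $n-1$, Markov's inequality shows that the fraction of regular strings is at least $2^{-8}-2\eta-2^{-10}\ge2^{-9}$.

Fix a regular $x$. During $W_x$ we have $B(w0)\ge2^{7-|x|}$, and at most $2^{1-|x|}$ mass is added. By Lemma 2, $F(w1)$ stays within $1/16$ of its initial value $F_0$.

Suppose that own mass $u2^{-|x|}$ has been loaded during $W_x$, where $0<u\le1$. Each of the seven zeros following $w1$ has loss at most $(2^7\eta/(2^7\eta+u))^2$, since the alternative branch holds only foreign mass. The integral of this bound over $u$ is $O(\eta)$. For $u<1/2$, the same bound holds for the loss of a 0 following $x$. For $u>1/2$, the loss of a 1 following $x$ is $(2u)^{-2}+O(\eta)$, and its mean over this range is $1/2+O(\eta)$.

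Put $\gamma=F_0-2$. It follows that the mean own charge on $xa$ during $W_{xa}$ is within $1/16+O(\eta)$ of $\gamma+a/2$. The foreign charges on $xa$ are $\gamma+O(1)$. Using (11) and taking $\eta$ small, we obtain
$$Y_{xa}=(1+q_{xa})(T+1-\gamma)-a/2+\xi_a,\qquad|\xi_a|\le1/8.$$
Since $0\le Y_{x0}\le2Z$, we have $|T+1-\gamma|\le3Z$. Subtracting the two equations gives $|Y_{x0}-Y_{x1}|+3Z|q_{x0}-q_{x1}|\ge1/4$, and hence
$$\frac{(Y_{x0}-Y_{x1})^2}{Z^2}+(q_{x0}-q_{x1})^2\ge\frac1{160Z^2}. \tag{13}$$

*Summation.* Let $X\ge0$ satisfy (12), and put $\psi(u)=1-e^{-u}$. The difference
$$\psi(X_x)-\tfrac12\big(\psi(X_{x0})+\psi(X_{x1})\big)$$
is nonnegative on $\mathcal T$. When $X_x\le1$ it is at least $(X_{x0}-X_{x1})^2/(8e^2)$, because $\psi''\le-e^{-2}$ on $[0,2]$. Telescoping gives
$$\sum_{x\in\mathcal T,\ X_x\le1}2^{-|x|}(X_{x0}-X_{x1})^2\le8e^2.$$
Apply this to $Y/Z$ and to $q$. By (13),
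$$\frac{(n-8)2^{-9}}{160Z^2}\le16e^2.$$
Thus $T+2\ge\kappa\sqrt n$ for an absolute constant $\kappa>0$. Q.E.D.

## Appendix B

We prove Lemma 7. Let $N=7r$. Divide each string of length $N$ into groups $abc$, where $a$ and $b$ are bits and $c$ has five bits. Order the strings lexicographically after rewriting each group as $acb$. Load mass $2^{-N}$ on each string in this order. By (4),
$$\int_0^1L_{B_t}(y(t))\,dt=\sum_{|x|<N}G_{B_1}(x)=\frac N4. \tag{14}$$

Regard each $u\in[0,1]$ as a particle that is counted at all prefixes of $y(u)$ from time $u$ onward. To *advance* it to a prefix $z$ of $y(u)$ means to count it at all prefixes of $z$ from some earlier time. Let $\nu_t(x)$ be the measure of the particles counted at $x$ at time $t$. After any of the advances below, $\nu_t$ is still a semimeasure, is nondecreasing in $t$, and is at most $2^{-|x|}$. We choose advances that increase the integral (14).

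Take $w$ of length $0,7,\dots,N-7$, and put $\delta=2^{-|w|-7}$. Let $I_b$ be the time interval in which $y(t)$ extends $w1b0^5$. The intervals $I_0$ and $I_1$ are consecutive and have length $\delta$. They come immediately after $w0$ has received its full mass $64\delta$. At the beginning of $I_0$, advance all the particles of $I_1$ to $w11$.

Introduce these advances in order of increasing $|w|$. Earlier ones do not affect the values at $w0$, $w10$, or $w11$. The advance for $w$ changes $\nu_t$ only during $I_0\cup I_1$, and only on prefixes of $w11$, raising each value by at most $\delta$.

Before this advance, the integrated loss on the bit following $w1$ is zero over $I_0$. Over $I_1$ it is
$$\int_0^\delta\Big(\frac\delta{\delta+u}\Big)^2du=\frac\delta2 .$$
After the advance, the two integrals are $\delta/2$ and $\delta/4$. The gain is $\delta/4$, and later bits are unaffected.

By Lemma 2, the loss on $w1$ falls by at most $4\delta/(64\delta)=1/16$, for a time $2\delta$. The net gain is therefore at least $\delta/8=2^{-|w|}/1024$. Summing over $w$ gives $r/1024$.

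Finally, at the beginning of the interval of each $y_i$, advance all the particles of that interval to $y_i$. When a fraction $u$ of the interval has elapsed, this raises $\nu_t(y_i)$ from $u2^{-N}$ to $2^{-N}$, and raises the value on each prefix by no more. Apply Lemma 2 along the line segment between the old and new semimeasures. The loss falls by at most $2\ln(1/u)$, whose mean is 2. Hence
$$\int_0^1L_{\nu_t}(y(t))\,dt\ge\frac N4+\frac N{7168}-2,$$
which exceeds $(1/4+1/8000)N$ for large $r$.

Inside the interval of each $y_i$, choose a rational time $t_i$ at which the loss is at least its mean over that interval. This is possible because the loss is continuous there. The semimeasures $\nu_{t_i}$ have all the required properties. Q.E.D.
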